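# The Statistical Price of Distance-Based Reconstruction of Oncogenetic Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distance-based method fits a tree model of tumor progression to the number of tumors in which each event, and each pair of events, is seen. We determine the best worst-case accuracy of any such method, up to logarithmic factors, allowing it exact counts and unlimited computation. With $n$ events and $k$ tumors, the optimal $L_1$ error is $n/\sqrt{k}$ for error-free data. It is $n^{3/2}/\sqrt{k}$ when the data contain false positives at a fixed, known rate. In both cases, likelihood applied to the complete samples learns the distribution of the data with error at most $\sqrt{n/k}$. The gap also appears in the topology. On explicit families of trees, about $n$ complete samples identify the tree, while every distance-based method fails for all $k\le n^2$, or for all $k\le n^3$ in the presence of false positives. The quadratic gap holds for Cavender-Farris trees as well. For one task there is no polynomial gap: distances are nearly optimal for estimating the error-free distribution from data with false positives. All lower bounds are unconditional.

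**Key words:** cancer, phylogenetic trees, distance methods, maximum likelihood, sample complexity.

## 1. INTRODUCTION

A tumor is usually measured once, so its history has to be inferred from the alterations that occur together across many patients. Desper *et al.* (2000) proposed a model in which the observed alterations are the leaves of a tree and the internal vertices are hidden events. They turned pairwise co-occurrence frequencies into distances and fitted a tree by phylogenetic methods. For $n$ events and $k$ tumors they stated an expected $L_1$ error of $O(n^2/\sqrt{kp_{\min}})$, where $p_{\min}$ is the frequency of the rarest event. They regarded the dependence on $n$ as loose, and named likelihood methods as the next step.

This leaves a basic question. Is the loss of accuracy due to the analysis, to the fitting algorithm, or to the decision to keep only pairs?

The same question has a long history in phylogenetics. Steel *et al.* (1988) pointed out that distances discard information, and Steel (2009) showed that they can fail to identify the tree when rates vary across sites. When pairs do identify the model, the issue is speed of convergence. Particular algorithms can be slow (Lacey and Chang, 2006), and Mossel and Roch (2017) bounded the data that distance methods need under the coalescent. Roch (2009, 2010) asked whether distance methods converge significantly more slowly than methods that use whole sequences. He showed that, under bounds on the branch lengths, a suitable distance method matches the logarithmic sequence length of likelihood.

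We answer the question for oncogenetic trees in the worst case. Table 1 gives the result.

**Table 1.** Worst-case expected $L_1$ error, up to powers of $\log(nk)$ and capped at 1. Error rates are fixed and known.

| Data | Target distribution | Best distance-based method | Best method |
|---|---|---|---|
| error-free | true events | $n/\sqrt k$ | at most $\sqrt{n/k}$ |
| false positives | reported events | $n^{3/2}/\sqrt k$ | at most $\sqrt{n/k}$ |
| false positives | true events | $n^{3/2}/\sqrt k$ | $n^{3/2}/\sqrt k$ |

Thus the bound of Desper *et al.* can be improved by a factor of about $n$, and freed of $p_{\min}$, but no distance-based method can go further. We know of no earlier polynomial separation between all distance-based methods and likelihood in a tree model that is identified by pairs.

The main difficulty is that the counts are exact integers. When $k$ is small, the count matrix has low rank, and binary factors can often be recovered exactly from such a matrix (Slawski *et al.*, 2013). Small differences between expected counts therefore prove nothing by themselves. A standard central limit theorem does not help, since the matrix may have more entries than there are samples. We instead show, by an entropy argument, that the distribution of the exact matrix is nearly invariant under certain integer shifts.

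The upper bounds rest on an inequality that controls $L_1$ distance by a weighted sum of pairwise differences. Pairwise control of this kind was developed for two-state evolutionary trees by Farach and Kannan (1996), Ambainis *et al.* (1997), Cryan *et al.* (2001), and Choo *et al.* (2023).

Section 2 defines the models. Section 3 gives the estimators and proves the upper bounds. Section 4 proves the lower bounds, which are our main results. Section 5 discusses their scope.

## 2. TREE MODELS FOR ONCOGENESIS

### 2.1. The model

Let $L$ be a set of $n\ge2$ events. An *oncogenetic tree* $T$ is a rooted tree with leaf set $L$ and a probability in $(0,1]$ on each edge. Edges are open independently with these probabilities. A vertex is *active* if its path from the root is open. Let $X\in\{0,1\}^L$ indicate the active leaves, and identify $X$ with the set that it indicates. Write $P_T$ for its distribution, and put
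$$p_x=\Pr(X_x=1),\qquad p_{xy}=\Pr(X_x=X_y=1).$$

We allow measurement errors as in Szabo and Boucher (2002). Independently for each event, an absent event is reported with probability $\alpha$, and a present event is missed with probability $\beta$. The rates are known, and $\kappa=1-\alpha-\beta>0$. The reported vector is $Y$, with distribution $Q_T$. The *error-free* case is $\alpha=\beta=0$.

### 2.2. The reconstruction problem

Given independent reports $Y^1,\dots,Y^k$, the *count matrix* is
$$M=\sum_{t=1}^k Y^t(Y^t)^{\top}.$$
It determines the $2\times2$ table of every pair of events.

A *distance-based method* is any function, possibly randomized, of $M$, $k$ and the error rates. This includes every choice of distance followed by every fitting algorithm. The output of a method need not be a tree distribution.

Throughout, logarithms are natural and $\lambda=\log(3nk)$. The letters $c,C$ denote positive constants depending only on $\alpha,\beta$, unless stated otherwise. For distributions $P,P'$ we write
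$$\mathrm{TV}(P,P')=\tfrac12\|P-P'\|_1,\qquad h^2(P,P')=\sum\bigl(\sqrt P-\sqrt{P'}\bigr)^2 .$$
We use the standard inequalities $\mathrm{TV}\le h$ and $h^2\le \mathrm{KL}$, and the joint convexity of $\mathrm{TV}$ and $h^2$.

### 2.3. Cavender-Farris trees

In a *Cavender-Farris (CF) tree*, the root carries the bit 1 and each edge flips the bit with its own probability in $(0,1/2)$. The leaves are observed. The Hamming distances between leaves are functions of $M$, so our definition covers the distance methods used for these trees.

### 2.4. Path metrics and nested partitions

For an oncogenetic tree, set
$$u_{xy}=\frac{p_{xy}}{p_xp_y}\quad(x\ne y),\qquad u_{xx}=\frac1{p_x}.$$
Then $1/u_{xy}$ is the probability that the last common ancestor of $x$ and $y$ is active. Hence $u_{xy}\ge1$ and $u_{xz}\ge\min(u_{xy},u_{yz})$. The path metric of Desper *et al.* is $\log u_{xx}+\log u_{yy}-2\log u_{xy}$.

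For $s\ge1$, the relation $u_{xy}>s$ is an equivalence relation on $\{x:u_{xx}>s\}$. Let $\Pi_s$ be its set of classes. For nonempty $B\subseteq L$, define
$$w(B)=\int_1^\infty \mathbf 1[B\in\Pi_s]\,\frac{ds}{s}.$$
Starting from $L$, remove each set $B$ independently with probability $1-e^{-w(B)}$. The remaining set $X$ satisfies
$$-\log\Pr(S\subseteq X)=\int_1^\infty\#\{B\in\Pi_s:B\cap S\neq\emptyset\}\,\frac{ds}s. \tag{1}$$
If an edge of probability $p$ has length $-\log p$, the right side is the length of the subtree joining $S$ to the root. These probabilities determine the distribution, so $X$ has distribution $P_T$.

For any nonnegative weights $w$ and any function $\phi$, the removal process satisfies
$$\frac{\partial}{\partial w(B)}\,E\phi(X)=E[\phi(X\setminus B)-\phi(X)]. \tag{2}$$

## 3. RECONSTRUCTING ONCOGENETIC TREES

### 3.1. The algorithm

Let $\mathcal F$ be the set of trees on $L$ with at most $2n$ edges whose probabilities are multiples of $1/(2nk^2)$. Then $\log|\mathcal F|\le Cn\lambda$. Given any tree, we can suppress non-root vertices with one child and round the probabilities up. This gives a member of $\mathcal F$ and changes the joint distribution of $k$ samples by at most $1/k$ in total variation. In proving upper bounds, we may therefore assume that the true tree belongs to $\mathcal F$, at a cost of $O(1/k)$.

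Put $\epsilon=C_1\sqrt{\lambda/k}$, where $C_1$ is a sufficiently large constant. For two trees $T,T'$, with primes marking the quantities of $T'$, define
$$\bar p_x=\min(p_x,p'_x),\qquad L_0=\{x:\bar p_x\ge\epsilon\},\qquad \bar p(S)=\sum_{x\in S}\bar p_x .$$
For distinct $x,y\in L_0$, let $C_{xy}=\{z\in L_0:u_{xz}\ge u_{xy}\}$. This set contains $x$ and $y$, and equals $C_{yx}$. Define the symmetric matrix $A(T,T')$ by
$$A_{xy}=\frac{\mathbf 1[u_{xy}>u'_{xy}]}{\max\{1,\;u'_{xy}\,\bar p(C_{xy})\}}, \tag{3}$$
with all other entries zero. Let $\mathcal A$ be the set of these matrices for $T,T'\in\mathcal F$. Sums over $x<y$ run over unordered pairs.

1. Let $\hat p_x$ and $\hat p_{xy}$ be the sample means of $\tilde Y_x$ and $\tilde Y_x\tilde Y_y$, where $\tilde Y_x=(Y_x-\alpha)/\kappa$. These are functions of $M$.
2. In the error-free case, call $T'\in\mathcal F$ *admissible* if $|\sqrt{\hat p}-\sqrt{p'}|\le\epsilon/4$ for every event and every pair.
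3. Otherwise, call $T'$ admissible if $|\hat p_x-p'_x|\le\epsilon/2$ for all $x$ and, for all $A\in\mathcal A$,
$$\Bigl|\sum_{x<y}A_{xy}(\hat p_{xy}-p'_{xy})\Bigr|\le\epsilon\Bigl(n^{3/2}+\sum_{x<y}A_{xy}\sqrt{p'_x+p'_y}\Bigr). \tag{4}$$
4. Return an admissible tree $T^*$, or an arbitrary tree if there is none.

Step 3 follows the minimum-distance principle of Yatracos (1985). We make no claim about running time.

### 3.2. Approximation proof

**Theorem 3.1.** *For every oncogenetic tree $T$,*
$$E\|P_{T^*}-P_T\|_1\le C\lambda^{3/2}\,\frac{n}{\sqrt k}$$
*in the error-free case. For any known error rates with $\alpha+\beta<1$,*
$$E\|Q_{T^*}-Q_T\|_1\le E\|P_{T^*}-P_T\|_1\le C\lambda^{3/2}\,\frac{n^{3/2}}{\sqrt k}.$$

The proof rests on the following comparison, in which the two trees may have unrelated topologies.

**Lemma 3.1.** *Suppose that $0<\epsilon\le1$ and $|p_x-p'_x|\le\epsilon$ for all $x$. Put $H=\log(n/\epsilon)$, $A=A(T,T')$ and $A'=A(T',T)$. Then*
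$$\sum_y A_{xy}\max\{p_y,\;p'_{xy}/p'_x\}\le2H\quad\text{for every }x, \tag{5}$$
*and the same holds with the trees exchanged. Moreover,*
$$\|P_T-P_{T'}\|_1\le 8\sum_{x<y}A_{xy}(p_{xy}-p'_{xy})+8\sum_{x<y}A'_{xy}(p'_{xy}-p_{xy})+Cn\epsilon H. \tag{6}$$

**Proof.** On $L_0$, both $p_y$ and $p'_y$ are at most $2\bar p_y$. Since $p'_{xy}/p'_x=u'_{xy}p'_y$ and $u'_{xy}\ge1$, each term of (5) is at most $2\bar p_y/\bar p(C_{xy})$.

Fix $x\in L_0$ and list the other leaves of $L_0$ by decreasing $u_{xy}$. Then $C_{xy}$ contains $x$, $y$, and all leaves listed before $y$. Comparison with $\int dt/t$ gives
$$\sum_y\frac{\bar p_y}{\bar p(C_{xy})}\le\log\frac{\bar p(L_0)}{\bar p_x}\le H.$$
This proves (5).

To prove (6), we first equalize the marginals. In both trees, suppress the events outside $L_0$, and lower the probabilities of the remaining leaf edges so that the marginals become $\bar p_x$. This moves each distribution by at most $4n\epsilon$ in $L_1$. It does not change the off-diagonal entries of $u$ and $u'$ on $L_0$. From now on, both diagonals equal $1/\bar p_x$.

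Put $u''=\min(u,u')$. Its relations $u''_{xy}>s$ are intersections of equivalence relations. They define partitions $\Pi''_s$ that refine both $\Pi_s$ and $\Pi'_s$. We compare the removal process of $u$ with that of $u''$.

For $r\ge1$, let $X^{(r)}$ be the outcome of the process that uses $\Pi_s$ for $s<r$ and $\Pi''_s$ for $s\ge r$. At $r=1$ this is the process of $u''$, and for large $r$ it is the process of $u$. Write $X=X^{(r)}$. By (2), for all but finitely many $r$,
$$\frac{d}{dr}E\phi(X)=\frac1r\sum_{B\in\Pi_r}E\Bigl[\phi(X\setminus B)-\phi(X)-\sum_{D\in\Pi''_r,\;D\subseteq B}\bigl(\phi(X\setminus D)-\phi(X)\bigr)\Bigr].$$
Suppose that $|\phi|\le1$, and let $N_B$ count the classes $D\subseteq B$ that meet $X$. The bracket vanishes if $N_B\le1$. Otherwise its absolute value is at most $2N_B\le4(N_B-1)$.

Let $\Sigma_B$ be the sum of $\bar p_x\bar p_y$ over the pairs in $B$ that lie in different classes $D$. We bound $E(N_B-1)_+$ in two ways.

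First, by (1), each such pair is contained in $X$ with probability $r\bar p_x\bar p_y$. So $E(N_B-1)_+\le r\Sigma_B$.

Second, $(N_B-1)_+$ is at most the number of elements of $X\cap B$ outside any one fixed class. So
$$E(N_B-1)_+\le\bar p(B)-\max_D\bar p(D)\le\frac{\bar p(B)^2-\sum_D\bar p(D)^2}{\bar p(B)}=\frac{2\Sigma_B}{\bar p(B)}.$$

Together these give $E(N_B-1)_+\le 2r\Sigma_B/\max\{1,r\bar p(B)\}$.

A pair $x,y$ contributes to some $\Sigma_B$ exactly when $u'_{xy}\le r<u_{xy}$, and in that case $B\supseteq C_{xy}$. Integrating over $r$ and maximizing over $\phi$, we find that the $L_1$ distance between the processes of $u$ and $u''$ is at most
$$8\sum_{x<y}A_{xy}\,\bar p_x\bar p_y\,(u_{xy}-u'_{xy}).$$

For the original trees, $p_{xy}\ge u_{xy}\bar p_x\bar p_y$ and $p'_xp'_y-\bar p_x\bar p_y\le\epsilon(p'_x+p'_y)$. Therefore
$$\bar p_x\bar p_y(u_{xy}-u'_{xy})\le p_{xy}-p'_{xy}+\epsilon\,u'_{xy}(p'_x+p'_y).$$
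By (5),
$$\sum_{x<y}A_{xy}\,u'_{xy}(p'_x+p'_y)\le2nH. \tag{7}$$
The same argument compares $u'$ with $u''$, and the triangle inequality gives (6). ■

**Lemma 3.2.** *Suppose that $T\in\mathcal F$. If the data have errors, suppose also that $n^{3/2}\epsilon\le1$. Then $T$ is admissible with probability at least $1-1/k$.*

**Proof.** In the error-free case, Bernstein's inequality and a union bound give $|\hat p-p|\le C(\sqrt{p\lambda/k}+\lambda/k)$ for all events and pairs. This implies $|\sqrt{\hat p}-\sqrt p|\le C\sqrt{\lambda/k}$.

With errors, the conditions on single events follow from Hoeffding's inequality. Write $\tilde Y_x=X_x+\xi_x$. Given $X$, the variables $\xi_x$ are independent, bounded and centered. We have
$$\tilde Y_x\tilde Y_y=(X_xX_y+X_x\xi_y+\xi_xX_y)+\xi_x\xi_y .$$

The term in parentheses is bounded, has mean $p_{xy}$, and has second moment at most $C(p_x+p_y)$. By Bernstein's inequality, its sample mean is within $C(\sqrt{(p_x+p_y)\lambda/k}+\lambda/k)$ of $p_{xy}$, simultaneously for all pairs, with probability at least $1-1/(3k)$.

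For fixed $A$, the variable $\sum_{x<y}A_{xy}\xi_x\xi_y$ is centered. Its terms are uncorrelated and $0\le A_{xy}\le1$, so its variance and its absolute value are both at most $Cn^2$. Since $\log|\mathcal A|\le Cn\lambda$, its sample mean is at most
$$C\bigl(n\sqrt{n\lambda/k}+n^3\lambda/k\bigr)$$
in absolute value, simultaneously for all $A\in\mathcal A$, with probability at least $1-1/(3k)$.

Adding these bounds and using $n^{3/2}\epsilon\le1$ gives (4) when $C_1$ is large. ■

**Proof of Theorem 3.1.** We may assume that $n\epsilon\le1$ in the error-free case and that $n^{3/2}\epsilon\le1$ otherwise, since the bounds are trivial if not. Suppose that $T$ is admissible, and let $T'=T^*$. Then $|p_x-p'_x|\le\epsilon$, so Lemma 3.1 applies, with $H\le\lambda$.

In the error-free case, $p_{xy}-p'_{xy}\le\epsilon\sqrt{p'_{xy}}+\epsilon^2$. Since $u'_{xy}\ge1$, we also have $\sqrt{p'_{xy}}\le u'_{xy}(p'_x+p'_y)/2$. By (7),
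$$\sum_{x<y}A_{xy}(p_{xy}-p'_{xy})\le n\epsilon H+n^2\epsilon^2\le Cn\epsilon\lambda .$$

With errors, apply (4) to both trees. By (5) and the Cauchy-Schwarz inequality, both $\sum A_{xy}\sqrt{p_x+p_y}$ and $\sum A_{xy}\sqrt{p'_x+p'_y}$ are at most $Cn^{3/2}\sqrt H$. Hence
$$\sum_{x<y}A_{xy}(p_{xy}-p'_{xy})\le Cn^{3/2}\epsilon\sqrt\lambda .$$

In both cases the sum involving $A'$ is bounded in the same way. Now (6) and Lemma 3.2 give the bounds for $P_T$. Passing two distributions through the same measurement errors cannot increase their $L_1$ distance, which gives the bound for $Q_T$. ■

### 3.3. Comparison with likelihood

The following benchmark is standard; compare Choo *et al.* (2023).

**Proposition 3.1.** *Let $\hat T$ maximize the likelihood of the complete reports over $\mathcal F$. For every $T$,*
$$E\|Q_{\hat T}-Q_T\|_1\le C\sqrt{n\lambda/k}.$$
*The same bound holds for CF trees, with the corresponding grid.*

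**Proof.** Assume $T\in\mathcal F$. Apply Markov's inequality to the square root of the likelihood ratio. A given tree $T'$ has likelihood at least that of $T$ with probability at most $\exp(-kh^2(Q_T,Q_{T'})/2)$. By a union bound, $h^2(Q_T,Q_{\hat T})\le2\log(k|\mathcal F|)/k$ with probability at least $1-1/k$. ■

## 4. TREES THAT DISTANCES CANNOT RESOLVE

### 4.1. The lower bounds

**Theorem 4.1.** *The following hold for all $n\ge2$ and $k\ge1$, where $\hat P$ and $\hat Q$ denote the output of a method.*

*(a) In the error-free case, for every distance-based method there is a tree with $p_{\min}\ge1/4$ such that*
$$E\|\hat P-P_T\|_1\ge c\lambda^{-2}\min\{1,\;n/\sqrt k\}.$$
*The same lower bound holds for CF trees.*

*(b) If $\alpha>0$, then for every distance-based method there is a tree such that*
$$E\|\hat Q-Q_T\|_1\ge c\lambda^{-8}\min\{1,\;n^{3/2}/\sqrt k\}.$$

*(c) If $\alpha>0$, then for every method, including those that use the complete reports, there is a tree such that*
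$$E\|\hat P-P_T\|_1\ge c\min\{1,\;n^{3/2}/\sqrt k\}.$$

**Theorem 4.2.** *Consider error-free oncogenetic trees, or CF trees. For all large $n$ there is an explicit family of trees $T_\sigma$ with distinct topologies, indexed by $\sigma\in\{0,1\}^J$, where $J\ge cn/\log n$. The bit $\sigma_j$ specifies where the $j$th movable subtree is attached. When the family is known:*

*(i) A polynomial-time rule recovers $\sigma$, with probability at least $1-1/n$, from any $k\ge Cn\log^2n$ complete samples.*

*(ii) For every $k\le n^2$ and uniformly random $\sigma$, every distance-based method gets each bit $\sigma_j$ wrong with probability at least $1/4$.*

*For oncogenetic trees with $\alpha>0$, the same holds with $Cn\log^8n$ in (i) and $n^3$ in (ii).*

### 4.2. What exact counts conceal

Fix $b\in(0,1)$. Call a random vector *blank* if its $n$ coordinates are independent Bernoulli($b$) variables. Constants in this subsection depend only on $b$.

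Our first lemma says that the count matrix of blank samples is nearly invariant under a shift of one row and column. Bounding the effect of one step of a random walk by an entropy is a known device (Kaimanovich and Vershik, 1983; Benjamini *et al.*, 2015). We combine it with a symmetrization in Fourier space, which gives the correct dependence on the length of the shift.

**Lemma 4.1.** *Let $G$ be the count matrix of $K\ge0$ independent blank vectors. Let $x\in L$ and $v\in\mathbb Z^L$. Let $V$ be the symmetric matrix whose row and column $x$ equal $v$ and whose other entries vanish. Then*
$$\mathrm{TV}(G,G+V)^2\le C\,\frac{\log(K+3)}{K+1}\,\bigl(n+nv_x^2+|v|^2\bigr).$$

**Proof.** Suppose first that $v_x=0$. Put $N=n-1$ and $\gamma=2b(1-b)$, and regard $v$ as a vector in $\mathbb Z^N$.

Group the samples into pairs, and call a pair *discordant* if its two values in coordinate $x$ differ. The number $m$ of discordant pairs is binomial with parameters $\lfloor K/2\rfloor$ and $\gamma$. Condition on all the data except for which member of each discordant pair has the 1 in coordinate $x$. Only the off-diagonal part of row and column $x$ of $G$ remains random. It is a fixed vector plus
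$$W=\sum_{j=1}^m\eta_jg_j.$$
Here the $\eta_j$ are independent fair bits, and $g_j$ is the difference of the two members of the $j$th discordant pair outside coordinate $x$.

Given $m$, the entries of the vectors $g_j$ are independent, symmetric, and equal to $\pm1$ with total probability $\gamma$. Let $f_g$ be the mass function of $W$ given $g=(g_1,\dots,g_m)$, and define
$$D(v)=E_g\,h^2\bigl(f_g,\,f_g(\cdot-v)\bigr).$$
By convexity, $\mathrm{TV}(G,G+V)^2$ is at most the average of $D(v)$ over $m$.

*Step 1: a random shift.* Add one more independent term, giving $W^+=W+\eta_{m+1}g_{m+1}$. In this step, informations and entropies are conditional on $g_1,\dots,g_{m+1}$. The bits are independent, and each coordinate of $W^+$ takes at most $2m+3$ values. Hence
$$\sum_{j=1}^{m+1}I(\eta_j;W^+)\le \mathrm{Ent}(W^+)\le N\log(2m+3).$$
The terms on the left are equal by symmetry.

The last term is the expectation of $\frac12\mathrm{KL}(f\|\bar f)+\frac12\mathrm{KL}(f'\|\bar f)$, where $f=f_g$, $f'=f_g(\cdot-g_{m+1})$, and $\bar f=(f+f')/2$. By $\mathrm{KL}\ge h^2$ and the triangle inequality for $h$, this quantity is at least $h^2(f,f')/4$. Thus
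$$E\,D(g_{m+1})\le\frac{4N\log(2m+3)}{m+1}. \tag{8}$$

*Step 2: every shift.* By Parseval's identity, the squared modulus of the Fourier transform of $\sqrt{f_g}$ defines a probability measure on $[-\pi,\pi]^N$. Let $\mu$ be its average over $g$. Then
$$D(v)=2\int\bigl(1-\cos(\theta\cdot v)\bigr)\,d\mu(\theta).$$
Since $\gamma\le1/2$ and $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$,
$$1-E\cos(\theta\cdot g_{m+1})=1-\prod_i\bigl(1-\gamma(1-\cos\theta_i)\bigr)\ge1-e^{-2\gamma|\theta|^2/\pi^2}\ge c\min(1,|\theta|^2).$$
So (8) gives
$$\int\min(1,|\theta|^2)\,d\mu\le \frac{CN\log(2m+3)}{m+1}. \tag{9}$$

The distribution of $g$ is invariant under permutations and sign changes of the coordinates, and therefore so is $\mu$. Averaged over these symmetries, $(\theta\cdot v)^2$ becomes $|\theta|^2|v|^2/N$. The average of $1-\cos(\theta\cdot v)$ is consequently at most
$$\min\Bigl\{2,\;\frac{|\theta|^2|v|^2}{2N}\Bigr\}\le\Bigl(2+\frac{|v|^2}N\Bigr)\min(1,|\theta|^2).$$
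With (9), this gives
$$D(v)\le \frac{C(N+|v|^2)\log(2m+3)}{m+1}.$$
Finally, $2m\le K$ and $E[1/(m+1)]\le2/(\gamma(K+1))$. This proves the lemma when $v_x=0$.

*Step 3: the diagonal.* Let $v_x=d$. Split the samples into two halves, so that $G=G_1+G_2$. The entry $(G_1)_{xx}$ is binomial. A binomial distribution is unimodal, and this one has largest atom at most $C/\sqrt{K+1}$. Shifting it by $d$ therefore moves it by at most $C|d|/\sqrt{K+1}$ in total variation.

Given their number, the ones in coordinate $x$ occupy uniformly random positions. Hence we can couple two copies $G_1,\tilde G_1$ so that, except with probability $C|d|/\sqrt{K+1}$, the underlying data differ in exactly $|d|$ entries, all in coordinate $x$, and $(G_1-\tilde G_1)_{xx}=d$.

On this event, $\tilde G_1+V-G_1$ is supported on row and column $x$ and has zero diagonal. Its row $x$ has squared length at most $2|v|^2+2nd^2$. Condition on $G_1,\tilde G_1$, and apply the case already proved to $G_2$. ■

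**Lemma 4.2.** *Let $Y,Y'$ be jointly distributed vectors in $\{0,1\}^L$ with $EY=EY'$. Suppose that:*

1. *they always agree outside a fixed set $S$ of size $\ell$;*
2. $\Pr(Y\ne Y')\le\rho$*;*
3. *there is an event of probability at least $1/2$ on which $Y=Y'$ and conditionally on which $Y$ is blank.*

*Put $\Delta^2=\sum_{x<y}(EY_xY_y-EY'_xY'_y)^2$. Then the count matrices of $k$ independent samples satisfy*
$$\mathrm{TV}(M,M')^2\le C\ell\lambda\,(\ell n\rho+k\Delta^2).$$

**Proof.** Take $k$ independent copies of $(Y,Y')$. Condition on which copies satisfy the event in condition 3, and on the values of all other copies. Let $K$ be the number that satisfy it. The difference $V=M'-M$ is now fixed, and $M$ is a fixed matrix plus the count matrix of $K$ blank vectors.

Write $V$ as a sum of $\ell$ matrices of the form in Lemma 4.1, one for each $x\in S$, with disjoint supports. Total variation is translation invariant. By the triangle and Cauchy-Schwarz inequalities, the conditional total variation distance is at most
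$$C\Bigl(\frac{\ell\lambda}{K+1}\Bigr)^{1/2}\Bigl(\ell n\,\mathbf 1[V\ne0]+n\sum_{x\in S}V_{xx}^2+\sum_{x<y}V_{xy}^2\Bigr)^{1/2}.$$

Unconditionally, each entry of $V$ is a sum of $k$ independent terms in $\{0,\pm1\}$, each nonzero with probability at most $\rho$. The diagonal terms have mean zero. Hence
$$\Pr(V\neq0)\le k\rho,\qquad EV_{xx}^2\le k\rho,\qquad \sum_{x<y}EV_{xy}^2\le k^2\Delta^2+\ell nk\rho .$$
Also $E[1/(K+1)]\le2/(k+1)$. Convexity and one more application of the Cauchy-Schwarz inequality finish the proof. ■

### 4.3. Two families of trees

We use the following form of Assouad's argument (see Tsybakov, 2009).

**Lemma 4.3.** *Let $R_\sigma$, for $\sigma\in\{0,1\}^J$, be distributions on $\{0,1\}^L$. Suppose that there are disjoint events $E_1,\dots,E_J$ and numbers $\tau,\delta>0$ with $\tau\le16\delta$ such that*
$$R_\sigma(E_j)\ge\tau+\delta\ \text{ if }\sigma_j=0,\qquad R_\sigma(E_j)\le\tau-\delta\ \text{ if }\sigma_j=1 .$$

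*(i) Comparing the frequency of each $E_j$ with $\tau$ recovers $\sigma$, with probability at least $1-1/n$, from any $k\ge C\delta^{-1}\log(nJ)$ samples of $R_\sigma$.*

*(ii) Suppose that changing any one bit of $\sigma$ changes the distribution of a statistic by at most $1/2$ in total variation. For uniform $\sigma$, every rule based on this statistic gets each bit wrong with probability at least $1/4$. Every estimate $\hat R$ based on it has $E\|\hat R-R_\sigma\|_1\ge J\delta/4$.*

**Proof.** Part (i) follows from Bernstein's inequality. For (ii), a test between two equally likely distributions errs with probability at least $(1-\mathrm{TV})/2$. Given $\hat R$, guess $\sigma_j$ by comparing $\hat R(E_j)$ with $\tau$. Each wrong guess forces $|\hat R(E_j)-R_\sigma(E_j)|\ge\delta$, and the events are disjoint. ■

Fix an integer $k_0$, and put $\lambda_0=\log(3nk_0)$. The following families will defeat distance-based methods for all $k\le k_0$. In each, $c_0$ is a sufficiently small constant.

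**Family I: error-free data.** Set
$$q=\frac{c_0}{\lambda_0\max\{n,\sqrt{k_0}\}},\qquad \ell=\lceil8\log(8/q^2)\rceil,\qquad J=\Bigl\lfloor\frac n{2\ell+1}\Bigr\rfloor .$$

For each $j\le J$, the root has two children $v_j,w_j$, joined to it by edges of probability $1-q$. Each of these has $\ell$ leaf children, called its *anchors*. A movable leaf $x_j$ is a child of $v_j$ if $\sigma_j=0$, and of $w_j$ if $\sigma_j=1$. Any remaining leaves are children of the root. All leaf edges have probability $1/2$, so $p_{\min}\ge1/4$.

In the CF version, the internal edges flip with probability $q$ and the leaf edges flip with probability $1/4$.

In either version, a hidden vertex *fails* with probability $q$, meaning that it is inactive or carries the bit 0. A leaf equals 1 with probability $b$ if its parent has not failed, and with probability $b-1/2$ otherwise. Here $b=1/2$ in the oncogenetic version and $b=3/4$ in the CF version.

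*Complete samples reveal $\sigma$.* Read a hidden vertex as failed if the mean of its anchors is below $b-1/4$. By Hoeffding's inequality, the probability that any reading is wrong is at most $2Je^{-\ell/8}\le q/16$.

Let $E_j$ be the event that $x_j$ equals 1 and $w_j$ is the only vertex read as failed. These events are disjoint. Put $r=q(1-q)^{2J-1}\ge q/2$. Up to an error of $q/16$, the probability of $E_j$ is $rb$ if $\sigma_j=0$, and $r(b-1/2)$ if $\sigma_j=1$. So Lemma 4.3 applies with
$$\tau=r(b-1/4),\qquad \delta=q/16 .$$

*Counts do not.* Couple two trees that differ only in $\sigma_j$ by using the same randomness on every edge. The outputs differ only at $x_j$, and only if $v_j$ or $w_j$ fails. Their marginals agree. With probability at least $1-2Jq\ge1/2$, no vertex fails and the common output is blank.

The only pair probabilities that change are those of $x_j$ with the $2\ell$ anchors of $v_j$ and $w_j$. Each changes by at most $q$. Lemma 4.2, with $|S|=1$, gives
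$$\mathrm{TV}(M,M')^2\le C\lambda_0(nq+k_0\ell q^2)\le C\bigl(c_0+c_0^2\ell/\lambda_0\bigr).$$
Since $\ell\le C(\lambda_0+\log(1/c_0))$, this is at most $1/4$ for small $c_0$.

**Family II: false positives.** Suppose $\alpha>0$, and set
$$q=\frac{c_0}{\lambda_0^3\max\{n,(nk_0)^{1/4}\}},\qquad \ell=\lceil2\kappa^{-2}\log(192/q^2)\rceil,\qquad J=\Bigl\lfloor\frac n{3\ell}\Bigr\rfloor .$$

The root has two children $v,w$, joined to it by edges of probability $1/4$. A *block* is a vertex whose incoming edge has probability $q$ and which has $\ell$ leaf children joined to it by edges of probability 1. One may think of $v,w$ as tumor subclasses, and of a block as a rare alteration measured by several probes.

Attach $J$ fixed blocks to $v$ and $J$ fixed blocks to $w$. For each $j\le J$, attach a movable block to $v$ if $\sigma_j=0$, and to $w$ if $\sigma_j=1$. Any remaining leaves are children of $v$, with edge probability $q$.

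*Complete samples reveal $\sigma$.* Read a block as active if the mean of its reports exceeds $\alpha+\kappa/2$. The probability that any reading is wrong is at most $3Je^{-\ell\kappa^2/2}\le Jq^2/64$.

Let $E_j$ be the event that exactly two blocks are read as active, namely the $j$th movable block and one fixed block below $v$. These events are disjoint. If the readings were exact, the probability of $E_j$ would be at least
$$\tfrac14Jq^2(1-q)^{3J}\ge Jq^2/8$$
when $\sigma_j=0$. When $\sigma_j=1$, both $v$ and $w$ must be active, so it would be at most $Jq^2/16$. Hence Lemma 4.3 applies to the distributions $Q_{T_\sigma}$ with
$$\tau=3Jq^2/32,\qquad \delta=Jq^2/64 .$$

*Counts do not.* Couple two trees that differ only in $\sigma_j$, using the same randomness for edges and for errors. The reports differ only on the $j$th movable block, and only if its incoming edge is open. Thus $\rho=q$. The marginals agree. With probability $9/16$, both $v$ and $w$ are inactive, and the common report is blank with $b=\alpha$.

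For distinct leaves,
$$EY_xY_y=\alpha^2+\alpha\kappa(p_x+p_y)+\kappa^2p_{xy}.$$
This changes only when exactly one of $x,y$ lies in the moved block, and then $p_{xy}\le q^2$ in both trees. So $\Delta^2\le\ell nq^4$, and Lemma 4.2 gives
$$\mathrm{TV}(M,M')^2\le C\ell^2\lambda_0\,n(q+k_0q^4)\le Cc_0\,\ell^2/\lambda_0^2 .$$
Again $\ell\le C(\lambda_0+\log(1/c_0))$, so this is at most $1/4$ for small $c_0$.

### 4.4. Proofs of the theorems

**Proof of Theorem 4.1.** For (a) and (b), take $k_0=k$.

If $J=0$, then $n\le C\lambda$, and the claimed bounds are at most a small multiple of $1/\sqrt k$. They then follow from the usual two-point bound, applied to star trees that differ in one leaf probability.

Otherwise $J\ge cn/\lambda$, and we apply Lemma 4.3(ii) to the statistic $M$. Family I gives expected error at least
$$cJq\ge c\lambda^{-2}\min\{1,n/\sqrt k\}.$$
Family II gives expected error at least
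$$cJ^2q^2\ge c\lambda^{-8}\min\{1,n^{3/2}/\sqrt k\}.$$

For (c), the case $n=2$ follows from the same two-point bound. For $n\ge3$, use the trees of Family II with
$$\ell=1,\qquad J=\lfloor n/3\rfloor,\qquad q=\frac{c_0}{\max\{n,(nk)^{1/4}\}} .$$
The states of the blocks can be read exactly from $X$. So Lemma 4.3 applies to the distributions $P_{T_\sigma}$, with the same $\tau$ and $\delta$ as in Family II. It remains to show that the complete reports do not reveal $\sigma_j$.

Let $x$ be the $j$th movable leaf, and let $Z$ be the reports of the other leaves. The distribution of $Z$ does not depend on $\sigma_j$. Let $a_v(Z)$ and $a_w(Z)$ be the conditional probabilities that $v$ and $w$ are active. Given $Z$, the report $Y_x$ has mean $\alpha+\kappa qa_v(Z)$ under one hypothesis and $\alpha+\kappa qa_w(Z)$ under the other. These means are bounded away from 0 and 1. The divergence per sample is therefore at most
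$$Cq^2\,E\bigl(a_v(Z)-a_w(Z)\bigr)^2 .$$

Given the states of $v$ and $w$, the coordinates of $Z$ are independent, with means $\alpha$ or $\alpha+\kappa q$. Their joint distribution has divergence at most $Cnq^2$ from the product Bernoulli($\alpha$) distribution. So the mutual information between $Z$ and the two states is at most $Cnq^2$. By Pinsker's inequality, both $E(a_v-1/4)^2$ and $E(a_w-1/4)^2$ are at most $Cnq^2$.

The divergence for $k$ samples is thus at most $Cknq^4\le Cc_0^4$. For small $c_0$, the total variation distance is at most $1/2$. Lemma 4.3(ii) now gives expected error at least $cJ^2q^2\ge c\min\{1,n^{3/2}/\sqrt k\}$. ■

**Proof of Theorem 4.2.** Use Family I with $k_0=n^2$, and Family II with $k_0=n^3$. In both cases $\lambda_0$ and $\ell$ are of order $\log n$, and $J$ is of order $n/\log n$. The value of $\delta$ is of order $1/(n\log n)$ in Family I and $1/(n\log^7n)$ in Family II. Both assertions follow from Lemma 4.3. ■

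## 5. DISCUSSION AND FURTHER WORK

Pairwise frequencies identify the distribution of an oncogenetic tree, but they need not be an efficient summary of a finite sample. To learn the distribution of the data to accuracy $\varepsilon$, about $n/\varepsilon^2$ complete samples suffice. Distance-based methods need about $n^2/\varepsilon^2$ in the worst case, or $n^3/\varepsilon^2$ with false positives. Here logarithmic factors are suppressed, and the lower bounds apply once $\varepsilon$ is below a fixed negative power of $\log n$.

The two families show where the information goes. A few tumors carry an unusual pattern across several events, and this pattern reveals a hidden event almost with certainty. Likelihood can recognize those tumors one at a time. The count matrix adds their contribution to the fluctuations of all the other tumors. Theorem 4.1(c) shows a limit to this advantage. If each rare alteration is measured by only one noisy probe, no method can recover the error-free distribution at a polynomially better worst-case rate than distances.

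Our results concern the worst case. The hard trees have vertices of high degree, and have either very short edges or rare events. They therefore do not conflict with the theorem of Roch (2010), and they do not imply that distances perform poorly on a typical data set with a dozen common alterations.

Several questions remain. We have not optimized the logarithmic factors. The estimators of Section 3, including the likelihood estimator, search an exponentially large set, and we do not know whether the rate $n^{3/2}/\sqrt k$ can be attained from counts in polynomial time. Our upper bounds assume known error rates. For CF trees we have proved the separation from likelihood, but no matching upper bound for distance-based methods. Finally, an analogue of Lemma 4.1 for counts of triples or quartets would show how much of the lost information those summaries restore.
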